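# Window averaging of the noisy heavy-ball method beyond quadratics: the worst objective and the best window

Claude

*Autonomous unpublished manuscript*

**Abstract—** Samuelson and Jovanović computed the steady-state variance of a uniform moving average of noisy heavy-ball iterates on strongly convex quadratics. We extend their bound to arbitrary nonnegative weights and to non-quadratic objectives whose Hessian varies by any fixed multiple of the strong convexity constant. The least curved quadratic remains the worst case, up to a factor that tends to one as the settling time $T_s$ grows, uniformly in the window and in the condition number. We also optimize the output. The minimax variance over all translation-equivariant functions of $d$ consecutive iterates is asymptotically $nT_s^4/(d+4T_s)$ in dimension $n$, and on quadratics we determine it to within one iterate of window length. For the heavy-ball flow, the corresponding upper bounds are exact and hold for every smooth strongly convex objective.

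**Index Terms—** Heavy-ball method, iterate averaging, noise amplification, Langevin dynamics, minimax variance.

## I. Introduction

Momentum shortens the settling time of gradient methods [1], but it amplifies noise [2]–[4]. Averaging the iterates is the classical remedy [5]. Samuelson and Jovanović [6] quantified its effect on the heavy-ball method for quadratic objectives. They showed that a uniform window of fixed length keeps the linear rate, while the product of variance and settling time remains of order $\kappa^2$, where $\kappa$ is the condition number. Their proof diagonalizes the Hessian and treats one window shape.

Later work gives finite-time formulas for averaged momentum methods on quadratics, and treats Nesterov's method on non-quadratic objectives when growing batches make the nonlinearity negligible [7]. Limit theorems for the averaged nonlinear heavy-ball method are proved in [8] by pathwise contraction. For the tuning used below, the explicit stepsize condition of [8] forces $\kappa<2$. In continuous time, [9] bounds the infinite-window variance of general observables, and a quadratic matches that bound within a factor of two. To our knowledge, no earlier result gives the sharp finite-window variance beyond quadratics.

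In this paper we identify both the worst objective and the best window. The main step is an exact inequality for the heavy-ball flow. Its proof combines forward and backward martingales [10] with a space-time divergence equation and Bochner's identity, two tools used in [11] to estimate decay rates. We then transfer the inequality to the algorithm, with an error that does not depend on $\kappa$.

Section II sets up the problem and Section III states the results. Section IV gives an example and Section V concludes. All proofs are in the appendix.

*Notation:* For a random vector, $\operatorname{Var}(z):=\mathbb E\|z-\mathbb Ez\|^2$. The total variation measure of a signed measure $h$ is $|h|$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

## II. Motivation and background

Let $f:\mathbb R^n\to\mathbb R$ be $m$-strongly convex and $L$-smooth, with minimizer $x^\star$ and $\kappa=L/m$. The noisy heavy-ball method is

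$$x^{t+1}=(1+\beta)x^t-\beta x^{t-1}-\alpha\nabla f(x^t)+w^t,\tag{1}$$

where the $w^t$ are independent standard Gaussian vectors.

An *output rule of length $d$* is a measurable function $\Phi$ of the last $d$ iterates that commutes with translations:

$$\Phi(x^1+y,\dots,x^d+y)=\Phi(x^1,\dots,x^d)+y.$$

A *window* is a linear rule $\sum_jh_jx^j$ with $\sum_jh_j=1$. It is *convex* if all $h_j\ge0$.

### A. Function classes

Let $\mathcal F_m^L(K)$ consist of the $m$-strongly convex, $L$-smooth functions for which $\nabla f(x)-Qx$ is $Km$-Lipschitz for some symmetric $Q$ with $mI\preceq Q\preceq LI$. The class $\mathcal F_m^L(0)$ is the class $\mathcal Q_m^L$ of quadratics. For $K\ge(\kappa-1)/2$, it contains every $m$-strongly convex, $L$-smooth function. We write $f_m(x):=m\|x\|^2/2$.

### B. Convergence rate

For $\rho\in(0,1)$ we use the tuning

$$\alpha=(1-\rho)^2/m,\qquad\beta=\rho^2,\qquad\alpha L\le(1+\rho)^2.\tag{2}$$

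This is the robust heavy-ball family of [4]. It has rate $\rho$ on $\mathcal Q_m^L$ and settling time $T_s:=1/(1-\rho)=\sqrt{\kappa/(\alpha L)}$. Equality in the last condition gives Polyak's parameters, which are those of [6].

The heavy-ball method cannot accelerate on all smooth strongly convex functions [12]. Accelerated convergence therefore requires some restriction on $f$, and we impose it through $K$.

### C. Noise amplification

Let $V_\Phi(f)$, or $V_h(f)$ for a window, be the variance of the output under the stationary law of (1). If $f$ is symmetric about $x^\star$, as quadratics are, then $V_h(f)$ is the mean-square error. Otherwise the stationary mean may differ from $x^\star$, and this bias is the same for all windows.

Let $\hat V_h(\lambda)$ be the variance for the scalar objective $\lambda x^2/2$, and let the subscript $d$ denote the uniform window. For quadratics with extreme eigenvalues $m$ and $L$, Theorem 2 of [6] gives $V_d\le(n-1)\hat V_d(m)+\hat V_d(L)$, where

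$$\hat V_d(m)=\frac{(1+\rho)^2+2\rho^{d+1}}{d(1-\rho)^4(1+\rho)^2}-\frac{4\rho(1+\rho+\rho^2)(1-\rho^d)}{d^2(1-\rho)^5(1+\rho)^3}.\tag{3}$$

Formula (3) applies to every tuning (2), since the mode $m$ always has a double pole at $\rho$.

## III. Main results

Our first theorem shows that (3), and its analogue for any convex window, also governs non-quadratic problems.

**Theorem 1:** Fix $n$, $K\ge0$ and $a\in(0,4)$. There are $C,c>0$ and $\rho_0<1$, depending only on $(n,K,a)$, with the following property. Let (2) hold with $\rho\ge\rho_0$ and $\alpha L\le a$, and let $f\in\mathcal F_m^L(K)$. Then the noise-free method converges with rate $1-c/T_s$, the noisy method has a unique stationary law, and every convex window $h$ of any length satisfies

$$V_h(f)\le\left(1+CT_s^{-c}\right)n\hat V_h(m).\tag{4}$$

For quadratics there is no loss: $\hat V_h(\lambda)\le\hat V_h(m)$ for all $\lambda\in[m,L]$ and every tuning (2).

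The leading constant in (4) is sharp, because $V_h(f_m)=n\hat V_h(m)$. The theorem covers two regimes. For fixed $K$ and $\alpha L=a$, it applies as $\kappa\to\infty$ with the accelerated value $T_s=\sqrt{\kappa/a}$, whose ratio to Polyak's value tends to $2/\sqrt a$. For fixed $\kappa$, it applies as $\rho\to1$ to all smooth strongly convex functions. No linearization is involved, since the curvature may vary between $m$ and $(K+1)m$ within the range of the fluctuations.

We next optimize over output rules. Define

$$J_d:=\frac{T_s^4}{d+4\rho T_s}.$$

**Theorem 2:** Let (2) hold and let $d\ge2$.

(a) Every output rule of length $d$ satisfies $V_\Phi(f_m)\ge nJ_d$.

(b) Label the last $d+1$ iterates $x^1,\dots,x^{d+1}$ and put $y^j=(x^j+x^{j+1})/2$. The window

$$z=\frac{\alpha m\sum_{j=2}^{d-1}y^j+(y^1-\beta y^2)+(y^d-\beta y^{d-1})}{(d-2)\alpha m+2(1-\beta)}\tag{5}$$

has variance at most $nJ_d$ for every $f\in\mathcal Q_m^L$.

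(c) In the setting of Theorem 1, a single window $h$ of length $d$ satisfies $V_h(f)\le(1+CT_s^{-c})nJ_d$ for every $f\in\mathcal F_m^L(K)$.

On quadratics, the minimax variance for length $d+1$ thus lies between $nJ_{d+1}$ and $nJ_d$. On $\mathcal F_m^L(K)$, uniformly in $d$ and $\kappa$,

$$\inf_\Phi\sup_fV_\Phi(f)=(1+o(1))\,\frac{nT_s^4}{d+4T_s}\qquad\text{as }T_s\to\infty.$$

Part (a) follows from classical results on estimating the mean of a Gaussian autoregression [13], [14]. The classical optimal weights depend on the curvature. The new content is in (b) and (c), where one window serves the entire class. These windows have negative weights near their ends, which affects the constant in the convergence bound but not the rate.

The lower bound extends to two-step momentum methods, a case that [6] left for future work.

**Corollary 1:** Evaluate the gradient in (1) at $x^t+\gamma(x^t-x^{t-1})$, and let $(\alpha,\beta,\gamma)$ be any parameters with rate $\rho$ on $\mathcal Q_m^L$. Every output rule of length $d\ge2$ satisfies

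$$V_\Phi(f_m)\,(d+4\rho T_s)\ge\frac{n\kappa^2}{(1+\rho)^4}.$$

For Polyak's parameters the right side equals $nT_s^4$, so (5) attains the bound with one extra iterate. Taking $d=2$ recovers the constant $\kappa^2/64$ that [3] obtained without averaging. No rule lowers the order $\kappa^2$ of the variance–settling time product while $d=O(T_s)$.

The non-quadratic bounds come from an exact statement about the flow

$$dX_s=P_s\,ds,\qquad dP_s=-(2P_s+\nabla U(X_s))\,ds+2\,dB_s,\tag{6}$$

where $B$ is a Brownian motion. Its stationary law is $\mu\otimes\mathcal N(0,I)$ with $\mu\propto e^{-U}$. Put

$$r(s):=(1+|s|)e^{-|s|},\qquad R(h):=\iint r(s-s')\,dh(s)\,dh(s').$$

**Theorem 3:** Let $U$ be $1$-strongly convex with a Lipschitz gradient, and let (6) be stationary.

(a) For every compactly supported probability measure $h$ on $\mathbb R$,

$$\operatorname{Cov}\Big(\int X_s\,dh(s)\Big)\preceq R(h)\,I.$$

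(b) For every $\tau\ge0$, the output

$$Z_\tau:=\frac1{\tau+4}\Big(\int_0^\tau X_s\,ds+2X_0+2X_\tau+P_\tau-P_0\Big)$$

satisfies $\operatorname{Cov}(Z_\tau)\preceq\frac4{\tau+4}I$.

Both bounds are equalities for $U=\|x\|^2/2$.

Neither the dimension nor the smoothness constant enters these bounds. When $h$ is a point mass, (a) is the Brascamp–Lieb covariance bound [15]. The following lemma connects the flow to the algorithm.

**Lemma 1:** In the setting of Theorem 1, the assertions on convergence and stationarity hold. Moreover, put $\varepsilon=1-\rho$. For each $f$ there is a potential as in Theorem 3 whose stationary flow satisfies

$$\Big|4\varepsilon^3\operatorname{Var}\Big(\int x^{\lfloor s/\varepsilon\rfloor}dh(s)\Big)-\operatorname{Var}\Big(\int X_s\,dh(s)\Big)\Big|\le C\varepsilon^cR(|h|)$$

for all compactly supported finite signed measures $h$. For $f=f_m$, the potential can be taken to be $\|x\|^2/2$.

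## IV. An example

Consider regularized least squares,

$$f(x)=\tfrac12\|Ax-b\|^2+m\Big(\tfrac12\|x\|^2+K\delta^2\sum_i\log\cosh(x_i/\delta)\Big).$$

For every $\delta>0$, this function belongs to $\mathcal F_m^L(K)$ with $L=\|A\|^2+(K+1)m$. In general its Hessians do not commute, so there is no modal decomposition.

Take $\alpha=1/L$, so that $T_s=\sqrt\kappa$, and let $\kappa\to\infty$ with $d/T_s\to\tau$. In units of $n\kappa^{3/2}/4$, Theorem 1 and (3) give the limiting bound $2\big(2\tau-3+(\tau+3)e^{-\tau}\big)/\tau^2$ for the uniform window. Theorem 2 gives $4/(\tau+4)$ for the best window. Both bounds are uniform in $A$, $b$ and $\delta$, and both are sharp over the class.

| $\tau$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| uniform window | 0.943 | 0.838 | 0.641 | 0.406 | 0.227 |
| best window | 0.800 | 0.667 | 0.500 | 0.333 | 0.200 |

## V. Concluding remarks

The variance formula of [6] describes the asymptotic worst case over a non-quadratic class on which the heavy-ball method still accelerates. Correcting the ends of the window makes averaging asymptotically minimax among all output rules.

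For $K>0$, our discrete-time bounds have limitations that Theorem 3 does not. Their error terms depend on $n$ and $K$, and they require $\alpha L$ to stay away from $4$. We do not know whether these error terms can be made independent of the dimension.

## Appendix

Throughout, $\varepsilon=1-\rho$. The constants $C$, $c$ and those implied by $O(\cdot)$ depend only on $(n,K,a)$ and may change between occurrences. Parts C and D do not use Parts A and B.

### A. Proof of Theorem 1

Identify the window with the measure $\sum_jh_j\delta_{j\varepsilon}$. Lemma 1 and Theorem 3(a), including its equality case, give

$$4\varepsilon^3V_h(f)\le(n+C\varepsilon^c)R(h),\qquad4\varepsilon^3n\hat V_h(m)\ge(n-C\varepsilon^c)R(h).$$

Dividing proves (4).

For $\lambda\in[m,L]$, condition (2) places the poles at $\rho e^{\pm i\theta}$, where

$$4\rho\sin^2(\theta/2)=\varepsilon^2(\lambda/m-1),\qquad\theta\in[0,\pi].\tag{7}$$

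The impulse response $\rho^{k-1}\sin(k\theta)/\sin\theta$ is bounded in modulus by $k\rho^{k-1}$, the response of the mode $m$. Convolution with $h\ge0$ preserves this domination. Summing squares gives $\hat V_h(\lambda)\le\hat V_h(m)$. ∎

### B. Proofs of Theorem 2 and Corollary 1

A scalar mode of a two-step method obeys

$$x^{t+1}=(1+b-p)x^t-bx^{t-1}+w^t,\qquad p=\alpha\lambda,\quad b=\beta-\gamma\alpha\lambda.\tag{8}$$

In steady state, the Yule–Walker equations give

$$\operatorname{Var}(x^1+x^2)=\frac2{(1-b)p},\qquad\operatorname{Var}(x^3-x^1)=\frac2{1-b}.\tag{9}$$

Define

$$S_p(x):=p\sum_{j=2}^{d-1}x^j+(x^1-bx^2)+(x^d-bx^{d-1}).$$

Its coefficients sum to $N_p:=(d-2)p+2(1-b)$. Summing (8) shows that

$$S_p(x)=(1-b)(x^1+x^2)+\sum_{t=2}^{d-1}w^t.$$

By (9), $\operatorname{Var}S_p(x)=N_p/p$, and $\operatorname{Cov}(S_p(x),x^j)=1/p$ for $j=1,2$. Induction with (8) extends the latter identity to all $j\le d$.

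*Part (a).* The variable $S_p(x)/N_p$ is uncorrelated with the differences $x^j-x^1$. Since all variables are jointly Gaussian, it is independent of them. For $f_m$ the coordinates are independent, so the same holds for vectors. Any output rule differs from $S_p(x)/N_p$ by a function of these differences. Hence

$$V_\Phi(f_m)\ge\frac n{pN_p},\qquad p=\alpha m.\tag{10}$$

Under (2) we have $p=\varepsilon^2$ and $b=\rho^2$, so $pN_p=1/J_d$.

*Part (b).* The output is $S_{\varepsilon^2}(y)/N$ with $N=N_{\varepsilon^2}$. For the mode $\lambda$, put $q=m/\lambda=\varepsilon^2/p$. Then

$$S_{\varepsilon^2}(y)=qS_p(y)+(1-q)S_0(y).$$

Convexity of the variance and stationarity give $\operatorname{Var}S_p(y)\le N_p/p$. By (9),

$$\begin{aligned}\operatorname{Var}S_0(y)&\le4\operatorname{Var}(y^2-\beta y^1)\\&=4(1-\beta)^2\operatorname{Var}(y^1)+4\beta\operatorname{Var}(y^2-y^1)=\frac{2(1-\beta)}p+\frac{2\beta}{1-\beta}.\end{aligned}$$

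Using convexity again,

$$\operatorname{Var}S_{\varepsilon^2}(y)\le q\frac N{\varepsilon^2}+(1-q)\frac{2\beta}{1-\beta}\le\frac N{\varepsilon^2},$$

because $2\beta/(1-\beta)\le2/\varepsilon\le N/\varepsilon^2$. Divide by $N^2$ and sum over the modes.

*Part (c).* Take $c\le1$ in Lemma 1 and set $\eta=\varepsilon^{c/3}$. Note that $4\varepsilon^3J_d=4/(d\varepsilon+4\rho)$.

If $(d-1)\varepsilon<\eta$, this quantity is $1+O(\eta)$. We output the last iterate and apply Lemma 1 and Theorem 3(a) to a point mass.

Otherwise put $\tau=(d-1)\varepsilon-\eta$, and average $Z_\tau$ uniformly over time shifts in $[0,\eta]$. By convexity, the result has variance at most $4n/(\tau+4)$. The term $P_\tau-P_0$ becomes $(X_{\tau+\eta}-X_\tau-X_\eta+X_0)/\eta$. The result is therefore $\int X_s\,dh(s)$ for a signed measure $h$ of total mass one on $[0,(d-1)\varepsilon]$.

The measure $(\tau+4)|h|$ is bounded by Lebesgue measure on $[0,\tau+\eta]$ plus a measure of mass $4+4/\eta$. Hence $R(|h|)\le C\eta^{-2}/(\tau+4)$. By Lemma 1, the window $\int x^{\lfloor s/\varepsilon\rfloor}dh(s)$, which has length $d$, satisfies

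$$4\varepsilon^3V_h(f)\le\frac{4n+C\varepsilon^c\eta^{-2}}{\tau+4}\le(1+C\eta)\,4\varepsilon^3nJ_d.$$

*Corollary 1.* The polynomial $z^2-(1+b-p)z+b$ equals $p$ at $z=1$, and its roots have modulus at most $\rho$. Applying this at $\lambda=m$ and at $\lambda=L$ gives

$$(1-\rho)^2\le\alpha m\le(1+\rho)^2/\kappa.$$

The polynomial is also nonnegative at $z=\rho$. For $\lambda=m$, this yields

$$1-b\le1-\rho+p\rho T_s\le p(1+\rho)T_s.$$

Thus $pN_p\le p^2(d+4\rho T_s)$, and (10) proves the claim. ∎

### C. Proof of Theorem 3

Mollifying $U$ preserves the hypotheses, and the stationary second moments on bounded time intervals converge as the mollification is removed. We may therefore assume that $U$ is smooth. Norms and inner products of functions are taken in $L^2$ of the stationary law.

We use the following standard facts [16]. The operator $D=-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$, with $\langle\varphi,D\varphi\rangle=\|\nabla\varphi\|^2$. It satisfies $D\succeq I$ on functions of mean zero. Bochner's identity gives $\|D\varphi\|^2\ge\|\nabla^2\varphi\|^2+\|\nabla\varphi\|^2$, with the Frobenius norm on matrices. Consequently, as quadratic forms on the domain of $D$,

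$$4\|\nabla\varphi\|^2+\|\nabla^2\varphi\|^2\le\langle\varphi,D(D+3)\varphi\rangle.\tag{11}$$

Fix a unit vector $e$ and let $\psi(x)=e^T(x-\mathbb EX_0)$. Since $\|\nabla\psi\|=1$, the spectral theorem gives a probability measure $\nu$ on $[1,\infty)$ with

$$\langle\psi,DF(D)\psi\rangle=\int F\,d\nu\quad\text{for bounded }F.$$

*A forward–backward identity.* The generator of (6) is $\mathcal A+\mathcal S$, where

$$\mathcal A=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad\mathcal S=2\Delta_v-2v\cdot\nabla_v.$$

The time-reversed process has generator $-\mathcal A+\mathcal S$. For smooth $\varphi(s,x)$ and $\chi(s,x)$ with compact support in $x$, put

$$u=\partial_s\varphi-\chi-v\cdot\nabla\varphi,\qquad\bar u=-\tfrac12v\cdot\nabla\chi-\tfrac14v^T\nabla^2\varphi\,v.$$

Differentiation gives

$$\mathcal S\bar u=v\cdot\nabla\chi+v^T\nabla^2\varphi\,v-\Delta\varphi,\qquad(\partial_s+\mathcal A)u+\mathcal S\bar u=\partial_s^2\varphi+D\varphi-\partial_s\chi.$$

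Apply Itô's formula to $\bar u+u$ forward in time and to $\bar u-u$ backward in time. Averaging the two identities yields

$$\int_{s_0}^{s_1}(\partial_s^2\varphi+D\varphi-\partial_s\chi)(s,X_s)\,ds=\big[u(s,X_s,P_s)\big]_{s_0}^{s_1}-\frac{M_++M_-}2.\tag{12}$$

Here $M_+$ has conditional mean zero given the state at $s_0$, and $M_-$ has conditional mean zero given the state at $s_1$. The Itô isometry gives $\mathbb EM_\pm^2=4\int\|\nabla_v(\bar u\pm u)\|^2ds$. By the parallelogram law and (11),

$$\begin{aligned}\frac{\mathbb EM_+^2+\mathbb EM_-^2}2&=\int_{s_0}^{s_1}\big(4\|\nabla\varphi\|^2+\|\nabla^2\varphi\|^2+\|\nabla\chi\|^2\big)ds\\&\le\int_{s_0}^{s_1}\big(\langle\varphi,D(D+3)\varphi\rangle+\langle\chi,D\chi\rangle\big)ds.\end{aligned}\tag{13}$$

All terms are continuous in the graph norm of $D$. Hence (12) and (13) extend to $\varphi,\chi$ that are $C^2$ in $s$ with values in the domain of $D$.

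*Part (a).* By mean-square continuity of $X$, it suffices to treat $h$ with a smooth density. Let $\psi_\Lambda$ be the spectral projection of $\psi$ onto $[1,\Lambda]$, and define

$$H(\lambda,\omega)=(\lambda-\omega^2)^2+(\lambda+3)\omega^2,\qquad\xi(s)=\int e^{i\omega s}\hat h(\omega)H(D,\omega)^{-1}\psi_\Lambda\,\frac{d\omega}{2\pi}.$$

Since $H\ge1$ for $\lambda\ge1$, $\xi$ is a Schwartz function of $s$. Choose

$$\varphi=(D+\partial_s^2)\xi,\qquad\chi=(D+3)\partial_s\xi.$$

The integrand in (12) is then $h(s)\psi_\Lambda(X_s)$. Let $s_0\to-\infty$ and $s_1\to\infty$, so that the boundary terms vanish. Evaluating the right side of (13) by Plancherel's theorem gives

$$\begin{aligned}\mathbb E\Big(\int\psi_\Lambda(X_s)\,dh(s)\Big)^2&\le\int_{[1,\Lambda]}\int\frac{(\lambda+3)|\hat h(\omega)|^2}{H(\lambda,\omega)}\,\frac{d\omega}{2\pi}\,d\nu(\lambda)\\&=\int_{[1,\Lambda]}\iint r_\lambda(s-s')\,dh(s)\,dh(s')\,d\nu(\lambda).\end{aligned}$$

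Here $r_\lambda$ is the inverse Fourier transform of $(\lambda+3)/H$:

$$r_\lambda(s)=\frac\Gamma\lambda e^{-\Gamma|s|}\Big(\cos\omega_\lambda s+\Gamma\,\frac{\sin\omega_\lambda|s|}{\omega_\lambda}\Big),\qquad\Gamma=\frac{\sqrt{\lambda+3}}2,\quad\omega_\lambda^2=\frac{3(\lambda-1)}4.$$

Since $1\le\Gamma\le\lambda$, we have

$$|r_\lambda(s)|\le(1+\Gamma|s|)e^{-\Gamma|s|}\le r(s).$$

As $h\ge0$, the second moment is at most $R(h)$. Letting $\Lambda\to\infty$ proves (a).

*Part (b).* Use (12) on $[0,\tau]$ with $\varphi=D^{-1}\psi$ and $\chi=0$. It expresses $(\tau+4)e^T(Z_\tau-\mathbb EZ_\tau)$ as

$$\Big[2\psi(X_0)-P_0\cdot\nabla(\psi-\varphi)(X_0)-\tfrac12M_+\Big]+\Big[2\psi(X_\tau)+P_\tau\cdot\nabla(\psi-\varphi)(X_\tau)-\tfrac12M_-\Big].$$

The three terms within each bracket are orthogonal. By $(A+B)^2\le2A^2+2B^2$ and (13), the second moment is at most

$$\int\Big[\frac{16}\lambda+4\Big(1-\frac1\lambda\Big)^2+\tau\frac{\lambda+3}{\lambda^2}\Big]d\nu=\int\Big[4\Big(1+\frac1\lambda\Big)^2+\tau\frac{\lambda+3}{\lambda^2}\Big]d\nu\le4(\tau+4).$$

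*Equality.* For $U=\|x\|^2/2$ the covariance function of $X$ is $r(s)I$, which gives equality in (a). The equation $r''+2r'+r=0$ on $s\ge0$ gives $\operatorname{Cov}(Z_\tau,X_s)=\frac4{\tau+4}I$ for all $s\in[0,\tau]$. This gives equality in (b) for $\tau>0$, and $Z_0=X_0$. ∎

### D. Proof of Lemma 1

Ergodicity uniform in the stepsize is known for a fixed potential [17]. We also need uniformity in $\kappa$, which requires handling modes that oscillate on the scale of one iteration.

Put $\sigma=2\varepsilon^{3/2}$ and

$$X^k=\sigma(x^k-x^\star),\qquad P^k=\frac{X^k-X^{k-1}}\varepsilon,\qquad U(X)=\frac{\sigma^2}m\big(f(x^\star+X/\sigma)-f(x^\star)\big).$$

Then (1) becomes

$$P^{k+1}=\beta P^k-\varepsilon\nabla U(X^k)+2\sqrt\varepsilon\,w^k,\qquad X^{k+1}=X^k+\varepsilon P^{k+1}.\tag{14}$$

The function $U$ is $1$-strongly convex and $\kappa$-smooth, and $\varepsilon^2\kappa\le a$. Replacing $Q$ by $Q/m$, we have $U=\frac12X^TQX+g$ with $I\preceq Q\preceq\kappa I$. Here $\nabla g$ is $K$-Lipschitz, and $g$ and $\nabla g$ vanish at zero. Strong convexity and cocoercivity give

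$$U(X)\asymp X^T\nabla U(X)\asymp X^TQX,\qquad\varepsilon^2\|\nabla U(X)\|^2\le aX^T\nabla U(X).\tag{15}$$

For a state $Y=(X,P)$, let $\mathcal E(Y)=\|P\|^2+X^TQX$. We take $\varepsilon$ small enough in terms of $(n,K,a)$.

*Step 1: A Lyapunov function.* Consider one noise-free step, and mark updated quantities by $+$. Put $\bar X=X-\varepsilon P/2$ and $\bar P=(P+P^+)/2$. Then $\bar X^+=X+\varepsilon P^+/2$, $\|P^+\|^2=O(\mathcal E)$, and

$$\tfrac{1+\beta}2(P^+-P)=-\varepsilon\nabla U(X)-(1-\beta)\bar P.\tag{16}$$

Define

$$W_1=U(\bar X)+P^T\Big(\frac{1+\beta}4I-\frac{\varepsilon^2}8Q\Big)P,\qquad W_2=\bar X^TP+\|\bar X\|^2.$$

The terms of $W_1$ containing $Q$ change by exactly $\varepsilon X^TQ\bar P$. The term $g(\bar X)$ changes by $\varepsilon\nabla g(X)^T\bar P+O(\varepsilon^2\mathcal E)$. Taking the inner product of (16) with $\bar P$ therefore gives

$$W_1^+-W_1=-2\varepsilon\|\bar P\|^2+O(\varepsilon^2\mathcal E).$$

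Similarly, by (15) and (16),

$$\begin{aligned}W_2^+-W_2&=X^T(P^+-P)+\varepsilon\|\bar P\|^2+\tfrac\varepsilon4\|P^+-P\|^2+2\varepsilon X^T\bar P+O(\varepsilon^2\mathcal E)\\&\le\varepsilon\|\bar P\|^2-\varepsilon(1-a/4)X^T\nabla U(X)+O(\varepsilon^2\mathcal E).\end{aligned}$$

Let $W=W_1+\vartheta W_2$ with $\vartheta=(4-a)/16$. For small $\varepsilon$ we have $W\ge U(\bar X)+\vartheta\|P\|^2/2$, and hence $W\asymp\mathcal E$. Also, $(1+\beta)P=2\bar P+\varepsilon\nabla U(X)$ and (15) show that $\mathcal E=O(\|\bar P\|^2+X^T\nabla U(X))$. It follows that

$$W^+\le(1-c\varepsilon)W,$$

which proves the noise-free convergence claim.

For fixed $X$, the gradient of $W^+$ with respect to $P^+$ is $C$-Lipschitz. Adding the noise thus gives

$$\mathbb E[W(Y^{k+1})\mid Y^k]\le(1-c\varepsilon)W(Y^k)+C\varepsilon.\tag{17}$$

*Step 2: Uniform ergodicity.* Fix states $Y,Y'$ and write $\mathcal E_0=\mathcal E(Y'-Y)$. Let $\ell^k$ be the position sequence of (14) started from $Y'-Y$, with $g=0$ and no noise. By Step 1,

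$$\|\ell^k\|+\|\ell^k-\ell^{k-1}\|/\varepsilon=O(\sqrt{\mathcal E_0}).$$

Fix a smooth $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Put $\zeta_k=\zeta(k\varepsilon)$ and $\delta^k=\zeta_k\ell^k$. Then

$$\begin{aligned}&\delta^{k+1}-\big((1+\beta)I-\varepsilon^2Q\big)\delta^k+\beta\delta^{k-1}\\&\quad=(\zeta_{k+1}-2\zeta_k+\zeta_{k-1})\ell^{k+1}+(\zeta_k-\zeta_{k-1})(\ell^{k+1}-\beta\ell^{k-1})=O(\varepsilon^2\sqrt{\mathcal E_0}).\end{aligned}$$

Let $X^k$ solve (14) from $Y$. Since $\nabla g$ is Lipschitz, $X^k+\delta^k$ solves (14) from $Y'$ with noise $w^k+u^k$. The shift $u^k$ depends only on earlier noise, and $\|u^k\|^2\le C\varepsilon\mathcal E_0$. The two states coincide at step $M=\lceil1/\varepsilon\rceil$.

The relative entropy of the shifted noise with respect to the original noise is $\frac12\sum_{k<M}\mathbb E\|u^k\|^2\le C\mathcal E_0$. Let $\Pi$ be the transition kernel. Data processing and the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ [18] give

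$$\mathrm{TV}\big(\Pi^M(Y,\cdot),\Pi^M(Y',\cdot)\big)\le1-\tfrac12e^{-C\mathcal E_0}.\tag{18}$$

We now use the proof of Harris' theorem in [19]. Let $F$ be either $1+W$ or $\sqrt{1+W}$. By (17), $\Pi^MF\le\gamma_0F+C_0$ with uniform constants $\gamma_0<1$ and $C_0$. By (18), the total variation distance is at most $1-c_0$ whenever $F(Y)+F(Y')\le4C_0/(1-\gamma_0)$. A maximal coupling of $\Pi^M$ then contracts the metric

$$\mathbf 1_{Y\ne Y'}\Big(2+\frac{c_0}{2C_0}\big(F(Y)+F(Y')\big)\Big)$$

by a factor less than one that depends only on $(\gamma_0,C_0,c_0)$. Hence there is a unique invariant law $\pi$. It satisfies $\pi(W)\le C$, and

$$|\Pi^k\phi(Y)-\pi(\phi)|\le Ce^{-c\varepsilon k}F(Y)\quad\text{whenever }|\phi|\le F.\tag{19}$$

Let $\mathcal C_k$ be the stationary value of $\operatorname{tr}\operatorname{Cov}(X^k,X^0)$. Apply (19) to the coordinates of $X$ with $F=\sqrt{1+W}$, and to $Y\mapsto X^T\mathbb E_YX^k$ with $F=1+W$. For any initial law with $\mathbb E\mathcal E(Y^0)\le C$, we obtain

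$$|\mathcal C_k|\le Ce^{-c\varepsilon k},\qquad|\operatorname{tr}\operatorname{Cov}(X^{j+k},X^j)-\mathcal C_k|\le Ce^{-c\varepsilon j}.\tag{20}$$

*Step 3: A flow with matching frequencies.* As in (7), define the symmetric matrix $\theta$ by $4\rho\sin^2(\theta/2)=\varepsilon^2(Q-I)$. Its spectrum is bounded away from $\pi$ because $a<4$. Put $\Omega=\theta/\varepsilon$. Then $I+\Omega^2\succeq Q$, so

$$\tilde U(X)=\tfrac12X^T(I+\Omega^2)X+g(X)$$

is $1$-strongly convex with a Lipschitz gradient. For $f_m$ we take $Q=I$, which gives $\tilde U=\|X\|^2/2$.

Let $(X_s,P_s)$ be the stationary flow for $\tilde U$. Integration by parts gives $\mathbb EX_s^T\nabla\tilde U(X_s)=n$. Hence $X_s$, $\Omega X_s$ and $P_s$ have uniformly bounded second moments.

Write $\mathcal C(s)=\operatorname{tr}\operatorname{Cov}(X_s,X_0)$. This function is $C$-Lipschitz, since $\dot X=P$. It also satisfies

$$|\mathcal C(s)|\le Ce^{-c|s|}.\tag{21}$$

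To prove (21), keep $\tilde U$ fixed and apply Steps 1 and 2 to it with a step $\varepsilon'\to0$. The constants are unchanged. Recursion (14) is then an Euler-type scheme for (6), whose drift is globally Lipschitz, so it converges in mean square on bounded intervals. The bound on $\|\mathbb E_YX^k-\mathbb E_{Y'}X^k\|$ supplied by (19) passes to the limit. Together with the moment bounds, it gives (21).

Variation of constants for the flow gives

$$X_s=\ell(s)+\int_0^sG(s-s')\big(2\,dB_{s'}-\nabla g(X_{s'})\,ds'\big),$$

where, with quotients extended by continuity,

$$G(s)=e^{-s}\frac{\sin\Omega s}\Omega,\qquad\ell(s)=e^{-s}\cos(\Omega s)X_0+G(s)(P_0+X_0).$$

The sequence $\ell^k:=(\rho e^\varepsilon)^k\ell(k\varepsilon)$ solves the noise-free recursion with $g=0$. Start (14) from $X^{-1}=\ell^{-1}$ and $X^0=\ell^0$, and drive it with $\sqrt\varepsilon\,w^k=B_{(k+1)\varepsilon}-B_{k\varepsilon}$. Since $\|P^0\|\le C(\|X_0\|+\|\Omega X_0\|+\|P_0\|)$, we have $\mathbb E\mathcal E(Y^0)\le C$. Moreover,

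$$X^k=\ell^k+\sum_{j=0}^{k-1}G_{k-j}\big(2\sqrt\varepsilon\,w^j-\varepsilon\nabla g(X^j)\big),\qquad G_k=\varepsilon\rho^{k-1}\frac{\sin k\theta}{\sin\theta}.$$

The following estimates hold uniformly in $Q$ and $k$:

- $\|G(s)\|\le1$ and $\|G'(s)\|\le1$ for $s\ge0$;
- $\|1/\sin\theta-1/\theta\|=O(1)$ and $\|\sin(k\theta)/\Omega\|\le k\varepsilon$;
- $(1+k\varepsilon)|\rho^{k-i}-e^{-k\varepsilon}|=O(\varepsilon)$ for $i=0,1$.

They imply $\|G_k-G(s)\|=O(\varepsilon)$ for $0\le(k-1)\varepsilon\le s\le k\varepsilon$, and $\|\ell^k-\ell(k\varepsilon)\|_{L^2}=O(\varepsilon)$.

Let $e_k=\|X^k-X_{k\varepsilon}\|_{L^2}$. Subtract the two representations and use $\|X_s-X_{s'}\|_{L^2}\le\sqrt n\,|s-s'|$. This gives

$$e_k\le C\varepsilon(1+k\varepsilon)+C\varepsilon\sum_{j<k}e_j.$$

By Gronwall's inequality, $e_k\le C\varepsilon e^{C_1k\varepsilon}$ for some $C_1=C_1(n,K,a)>0$.

*Step 4: Comparison of covariances.* The last bound and (20) give, for every $j\ge0$,

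$$|\mathcal C_k-\mathcal C(k\varepsilon)|\le C\varepsilon e^{C_1(j+k)\varepsilon}+Ce^{-cj\varepsilon}.$$

Let $s_*=\log(1/\varepsilon)/(4C_1)$. If $k\varepsilon\le s_*$, choose $j=\lceil s_*/\varepsilon\rceil$. If $k\varepsilon>s_*$, use (20) and (21) directly. In both cases the difference is $O(\varepsilon^c)$.

Since $\mathcal C$ is Lipschitz, the quantity

$$\big|\mathcal C_{|\lfloor s/\varepsilon\rfloor-\lfloor s'/\varepsilon\rfloor|}-\mathcal C(s-s')\big|$$

is also $O(\varepsilon^c)$. By (20) and (21), it is $O(e^{-c|s-s'|})$. Taking the geometric mean and decreasing $c$ bounds it by $C\varepsilon^ce^{-c|s-s'|}$. Finally, Cauchy–Schwarz and $r\ge2/e$ on $[-1,1]$ give

$$\iint e^{-c|s-s'|}\,d|h|(s)\,d|h|(s')\le C\sum_{j\in\mathbb Z}|h|([j,j+1))^2\le CR(|h|).$$

Integrating the covariance difference against $h\otimes h$ proves the lemma. ∎

## References

[1] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, 1964.

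[2] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Robustness of accelerated first-order algorithms for strongly convex optimization problems," *IEEE Trans. Automat. Control*, vol. 66, no. 6, 2021.

[3] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Automat. Control*, vol. 70, no. 2, 2025.

[4] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059.

[5] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[6] S. Samuelson and M. R. Jovanović, "Tradeoffs between convergence speed and noise amplification in first-order optimization: the role of averaging," in *Proc. American Control Conference*, 2024.

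[7] A. Suvorikova, D. Dvinskikh, Y. Dorn, and A. Gasnikov, "When momentum helps Polyak–Ruppert averaging," arXiv:2610.27990, 2026.

[8] Y. Lee, J. Zummo, and W. B. Wu, "A nonlinear time-series theory for constant-step SGD with momentum," arXiv:2610.16034, 2026.

[9] X. Ye, Y. Wang, and Z. Zhang, "Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds," arXiv:2611.40263, 2026.

[10] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[11] Y. Cao, J. Lu, and L. Wang, "On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics," *Arch. Ration. Mech. Anal.*, vol. 247, 2023.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[13] U. Grenander, "Stochastic processes and statistical inference," *Ark. Mat.*, vol. 1, 1950.

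[14] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, 1939.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[16] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[17] A. Durmus, A. Enfroy, É. Moulines, and G. Stoltz, "Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics," arXiv:2107.14542.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009, Lemma 2.6.

[19] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.
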